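# Lattice Approximation by Normalized Products: A Short Proof of Raghavan's Theorem

Claude

*Autonomous unpublished manuscript*

Raghavan showed that, given an $n\times r$ matrix with entries in $[0,1]$, a point of $[0,1]^r$ can be rounded deterministically so that the error in every row obeys the Chernoff bound for randomized rounding. We prove this theorem, with the same constants, by rounding against one multiaffine function and taking a logarithm. The proof uses no probability, and one inequality controls errors of both signs. Given the $n$ deviation parameters in the bound, the algorithm needs only $O(nr)$ arithmetic operations and comparisons. For rational input it attains the same bound in polynomial time on a Turing machine, including the computation of the parameters.

## MOTIVATIONS AND MAIN RESULTS

The main theorem of Raghavan [7, Theorem 4] turns randomized rounding into a deterministic algorithm. Its proof has several stages. Upper and lower tail bounds show that a good rounding exists. Their derivation is then reopened to obtain a *pessimistic estimator*. This function is shown to dominate the conditional probability of failure, to start below 1, and to admit a non-increasing step. It involves real exponentials, so the version in [7] that uses only elementary arithmetic is confined to 0–1 matrices and to limits rounded outward to integers.

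The simplest earlier argument known to us is that of Young [12], who works with products of linear factors, one direction of error at a time and with one parameter common to all rows. We keep his linear factors and *divide each by its value at the fractional point*. Every product then starts at exactly 1, whatever its row, parameter or direction. The potential contains no failure thresholds and no estimate for the unrounded variables, and no tail bound is needed to start the algorithm.

Section 1 states the problem and two elementary inequalities. Section 2.1 gives the algorithm and the whole proof of Raghavan's theorem, in real arithmetic as in the original (Theorem 1). Section 2.2 compares the proof with earlier ones and credits its ingredients. The remaining material is supplementary. Section 2.3 obtains the same bound on a Turing machine for rational input (Theorem 2), and Section 3 treats vector selection and packing.

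## 1. THE LATTICE APPROXIMATION PROBLEM

Let $C=(c_{ij})\in[0,1]^{n\times r}$ and $p\in[0,1]^r$; as in [7], any integer parts of $p$ are removed beforehand. For $q\in\{0,1\}^r$ put

$$s_i=\sum_{j=1}^r c_{ij}p_j,\qquad \Delta_i=\Big|\sum_{j=1}^r c_{ij}(q_j-p_j)\Big|.$$

For $s>0$ the function

$$B(s,\delta)=\big[e^{\delta}/(1+\delta)^{1+\delta}\big]^s$$

decreases from 1 to 0 as $\delta$ runs from 0 to $\infty$. For $0<x<1$, let $D(s,x)$ be the value of $\delta$ at which it equals $x$. The goal is to find $q$ with

$$\Delta_i\le s_i\,D(s_i,1/2n),\qquad 1\le i\le n. \tag{1.1}$$

Whenever $p_j=0$ we set $q_j=0$ and delete column $j$. A row with $s_i=0$ then has $\Delta_i=0$ for every $q$. We ignore such rows, without changing the value of $n$.

### 1.1. Two Inequalities

For real $u$ and $0\le y\le1$,

$$uy\ \le\ \ln\big(1+(e^u-1)y\big)\ \le\ (e^u-1)y. \tag{1.2}$$

Indeed, the middle term is concave in $y$, so it lies above its chord and below its tangent at 0. Next, let $g(u)=e^u-1-u=\sum_{k\ge2}u^k/k!$. The coefficients are positive, so

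$$g(-t)\le g(t)\qquad(t\ge0). \tag{1.3}$$

In this notation the definition of $B$ reads

$$\ln\frac1{B(s,\delta)}+s\,g(t)=t\,s\,\delta,\qquad\text{where } t=\ln(1+\delta). \tag{1.4}$$

## 2. THE METHOD OF NORMALIZED PRODUCTS

### 2.1. The Algorithm and Its Analysis

Given numbers $\delta_i>0$, write $t_i=\ln(1+\delta_i)$. For $x\in[0,1]^r$ define

$$P_{i,u}(x)=\prod_{j=1}^r\frac{1+(e^u-1)c_{ij}x_j}{1+(e^u-1)c_{ij}p_j},\qquad F(x)=\sum_i\big(P_{i,t_i}(x)+P_{i,-t_i}(x)\big). \tag{2.1}$$

All factors are positive, since $e^u-1>-1$.

**Algorithm.** Start at $x=p$. For $j=1,\dots,r$, replace $x_j$ by whichever of 0 and 1 gives the smaller value of $F$, breaking ties arbitrarily. Output the final point $q$.

**THEOREM 1** (Raghavan). *Let $C\in[0,1]^{n\times r}$ and $p\in[0,1]^r$. Given $\delta_i=D(s_i,1/2n)$, the algorithm finds $q\in\{0,1\}^r$ satisfying* (1.1), *using $O(nr)$ arithmetic operations and comparisons on real numbers.*

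*Proof.* The function $F$ is affine in each variable separately, so no step increases it. Each product equals 1 at $p$. Hence

$$F(q)\le F(p)\le 2n. \tag{2.2}$$

Apply the left half of (1.2) to the numerators in (2.1) and the right half to the denominators. For every real $u$,

$$\ln P_{i,u}(q)\ \ge\ u\sum_j c_{ij}q_j-(e^u-1)s_i\ =\ u\sum_j c_{ij}(q_j-p_j)-s_i\,g(u). \tag{2.3}$$

Choose $u=\pm t_i$ so that the first term on the right is $t_i\Delta_i$. By (2.2), (1.3) and (1.4),

$$t_i\Delta_i\ \le\ \ln 2n+s_i\,g(t_i)\ =\ t_is_i\delta_i .$$

This is (1.1).

For the cost, note that the coefficients $e^{\pm t_i}-1$ are $\delta_i$ and $-\delta_i/(1+\delta_i)$. A step changes one factor in each of at most $2n$ stored products, so it takes $O(n)$ operations. ∎

### 2.2. Relation to Earlier Proofs

The ingredients above are known. Greedy descent on a sum of exponential weights goes back to Erdős and Selfridge [4] and Spencer [9]. Moving a fractional point to a vertex without worsening a potential is the principle of pipage rounding [1], which Harvey and Olver [5] apply to pessimistic estimators. The inequalities (1.2) and the function $g$ come from the classical proofs of tail bounds [2, 6]. Products of affine factors that equal 1 at the mean are the capital processes of game-theoretic probability and statistics [8, 11]. In that language, our algorithm picks each outcome so that $2n$ gamblers make no joint profit.

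The closest work is [12]. Its Lemmas 6.3 and 6.4 give one-sided invariants of the same kind as (2.2)–(2.3). Young's estimator reduces to a plain sum of products because its threshold and its bound for future steps are the same in every row, and so factor out. In (1.1) the rows have different means and parameters, and both signs occur, so these terms no longer factor out. Young notes that estimators of different kinds can be combined, with more technical effort.

Our contribution is the shorter argument obtained from the normalization in (2.1), which disposes of those terms altogether. The initial value of the potential is found by counting summands. Markov's inequality, the union bound and conditional probabilities do not appear, and the definition of $D$ enters only in the last equality. The separate lower-tail theorem, stated in [7] without proof and for deviations at most 1, is replaced by (1.3), which needs no such restriction.

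### 2.3. The Model of Computation

Theorem 1, like the original, treats the real numbers $D(s_i,1/2n)$ as available. Rational approximations suffice, with no loss in the bound. The room for error comes from the second product of each row, which the proof above discarded.

**THEOREM 2.** *If $C\in[0,1]^{n\times r}$ and $p\in[0,1]^r$ are rational, a deterministic Turing machine finds $q\in\{0,1\}^r$ satisfying* (1.1) *in time polynomial in the input length.*

*Proof.* Run the algorithm with rational $\delta_i>0$ for which $H_i=1/B(s_i,\delta_i)$ satisfies

$$2n-(2n)^{-3}\le H_i\le 2n. \tag{2.4}$$

Then $\delta_i\le D(s_i,1/2n)$, so it is enough to show $\Delta_i\le s_i\delta_i$. Fix a row and drop its index. We have

$$\ln H=s(te^t-e^t+1)=s\sum_{k\ge2}(k-1)t^k/k!\ \ge\ s\,g(t).$$

Suppose $\Delta>s\delta$. Using (2.2), then (2.3) and (1.3) for both signs, and then (1.4), we get the contradiction

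$$2n\ \ge\ 2e^{-sg(t)}\cosh(t\Delta)\ >\ 2e^{-sg(t)}\cosh(ts\delta)\ =\ H+H^{-1}e^{-2sg(t)}\ \ge\ H+H^{-3}\ \ge\ 2n .$$

We find $\delta$ by bisection. Put $\eta=(2n)^{-4}$, $M=7+2n/s$, and

$$\varphi(x)=s\big((1+x)\ln(1+x)-x\big)-\ln 2n+\eta/2 .$$

Since $e^{-\eta}\ge1-\eta$, the condition $|\varphi(\delta)|\le\eta/2$ implies (2.4). We have $\varphi(0)<0<\varphi(M)$, because $\ln(1+M)>2$, and $0\le\varphi'\le sM$ on $[0,M]$.

At each midpoint, evaluate $\varphi$ to within $\eta/8$. This takes polynomial time, since logarithms of rationals can be computed by scaling by a power of 2 and summing a power series. Stop if the result has absolute value at most $\eta/4$. Otherwise its sign is correct, and we keep the half containing the root. The search stops by the time the interval is shorter than $\eta/(8sM)$, which takes polynomially many halvings.

Thus each $\delta_i$ has polynomial length. Every value of $F$ that we compute is a sum of at most $2n$ products of at most $r$ rationals of polynomial length, so it can be computed exactly in polynomial time. ∎

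Raghavan [7, Section 2.2] asked whether entries other than 0 and 1 can be handled with elementary arithmetic. For rational entries this was settled by Srivastav and Stangier [10], in time $O(nr^2\log(nr/\varepsilon))$ when the success probability is at least $\varepsilon$. Doerr [3] later gave an $O(nr\log r)$ derandomization in the RAM model. We claim no improvement in speed, since our operations are on long rationals. The simplification is that the potential is evaluated exactly, so no numerical error has to be followed through the rounding.

## 3. VECTOR SELECTION AND PACKING PROBLEMS

The same argument rounds the integer programs in Sections 3 and 4 of [7]. Here $n\ge2$, all data and parameters are given rationals, and $t=\ln(1+\delta)$.

**THEOREM 3.** *Let $\lambda_1,\dots,\lambda_r\subseteq\{0,1\}^n$ be listed explicitly. Suppose we are given $z^j\in\operatorname{conv}\lambda_j$ and $W>0$ with $\|\sum_j z^j\|_\infty\le W$, and a number $\delta\ge D(W,1/n)$. Then we can find $V^j\in\lambda_j$ with $\|\sum_jV^j\|_\infty\le(1+\delta)W$ in deterministic polynomial time.*

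*Proof.* The function $\sum_i\prod_j(1+\delta x^j_i)/(1+\delta z^j_i)$ is affine in each vector $x^j$ and equals $n$ at $x=z$. Replace each $x^j$ in turn by a minimizing member $V^j$ of $\lambda_j$. The function does not increase, so every product ends at most $n$. By (1.2) and the choice of $\delta$,

$$t\sum_jV^j_i\le\ln n+\delta W\le t(1+\delta)W. \qquad ∎$$

**THEOREM 4.** *Let $C\in\{0,1\}^{n\times r}$ and $k>0$. Suppose we are given $x^*\in[0,1]^r$ with $(Cx^*)_i\le k$ for $i\ge2$, and $v\in(0,1)$ with $B(vk,(1-v)/v)<1/n$. Let $S=v(Cx^*)_1>0$ and $\delta\ge D(S,1/n)$. Then we can find, in deterministic polynomial time, $q\in\{0,1\}^r$ with $(Cq)_i\le k$ for $i\ge2$ and $(Cq)_1\ge(1-\delta)S$.*

*Proof.* Round $p=vx^*$ against $P_{1,-t}+\sum_{i\ge2}P_{i,\ln(1/v)}$. Every product ends at most $n$. For $i\ge2$, (2.3) and the hypothesis on $v$ give

$$(Cq)_i\ln(1/v)\le\ln n+(1-v)k<k\ln(1/v).$$

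For the first row, (2.3), (1.3) and (1.4) give $t\big(S-(Cq)_1\big)\le\ln n+S\,g(t)\le tS\delta$. ∎

The objective values are integers. Hence the rounded bounds of [7, Theorems 6 and 8] follow whenever $\delta$ exceeds the relevant $D$ by less than $1/W$ or $1/S$, respectively.

## 4. CONCLUDING REMARKS

The proof of Theorem 1 gives two further facts.

(1) Inequalities (2.2) and (2.3) hold at every intermediate point $(q_1,\dots,q_k,p_{k+1},\dots,p_r)$. The bound (1.1) therefore holds for every partial sum $|\sum_{j\le k}c_{ij}(q_j-p_j)|$.

(2) Factors belonging to unrounded variables equal 1. Once the $\delta_i$ are fixed, the algorithm can therefore choose $q_j$ before it sees later columns. If only upper bounds $S_i\ge s_i$ are known, take $\delta_i=D(S_i,1/2n)$. Since $g\ge0$, the same proof gives $\Delta_i\le S_i\delta_i$.
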